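# A nearly sharp lower bound for randomized, diagonally reweighted least squares on convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting turns a robust regression problem with a convex constraint into a sequence of least squares problems with the same constraint. We study how long this sequence must be in the worst case. Suppose that a closed convex set in $\mathbb R^n$ is accessible only through an exact solver for least squares problems with diagonal weights, and that the $L^1$ norm or a quantile loss is to be minimized within a factor $1+\epsilon$, where $0<\epsilon\le1$. We prove that for large $n$ every algorithm, randomized or not, needs on some compact convex set at least a constant times $\min\{(n/\epsilon)^{1/3},\sqrt n\}/\sqrt{\log n}$ calls of the solver. Weights and target vectors may be chosen freely, and no other computation is counted. For the $L^1$ norm a deterministic algorithm attains this bound up to a power of $\log(n/\epsilon)$, so randomization saves at most such a factor in the worst case. The construction also gives a lower bound for $L^q$ norms with $1<q<2$. The hard sets are not affine subspaces.

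**AMS subject classification:** primary 90C25; secondary 90C60, 65K05, 62G08

**Keywords:** reweighted least squares, $L^1$ regression, quantile regression, convex constraints, randomized algorithms, oracle complexity

# 1 Introduction

Many robust regression estimators minimize a functional

$$F(x)=\sum_{j=1}^n\rho(x_j)\quad\text{over }x\in\mathcal C. \tag{1}$$

Here $x$ is the vector of residuals, and the nonempty closed convex set $\mathcal C\subset\mathbb R^n$ contains the residual vectors which the model permits. It is an affine subspace in linear regression and a translated cone in isotonic regression. The choice $\rho(z)=|z|$ gives $L^1$ regression, and

$$\rho(z)=z^++\zeta z^-,\qquad \zeta>0, \tag{2}$$

is a multiple of the quantile loss at level $1/(1+\zeta)$. For many sets there is a fast routine, such as the pool adjacent violators algorithm, which computes

$$\Pi_{\mathcal C}(w,b):=\operatorname*{argmin}_{x\in\mathcal C}\sum_{j=1}^n w_j(x_j-b_j)^2,\qquad w\in(0,\infty)^n,\ b\in\mathbb R^n. \tag{3}$$

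Bissantz, Dümbgen, Munk & Stratmann (2009) propose their generalized iteratively reweighted least squares (GIRLS) algorithm as a means of applying such a routine to (1), and they prove convergence on every closed convex set. Their rate of convergence is asymptotic and concerns unconstrained problems with fixed smoothing. They point out the freedom in choosing the quadratic subproblems, and they compare one choice with Newton's method by experiment. We ask how many calls of (3) are needed under the best possible choice.

A **reweighting scheme with $N$ steps** is any procedure of the following form.

PRELIMINARY STEP: Draw a random seed. A deterministic scheme omits this step.

STEP $k=1,\dots,N$: Choose $(w,b)$ as a function of the seed and the earlier answers, and receive the exact answer $\Pi_{\mathcal C}(w,b)$.

OUTPUT: Any function $\hat x$ of the seed and the answers.

The output is an *$\epsilon$-solution* if $\hat x\in\mathcal C$ and $F(\hat x)\le(1+\epsilon)\min_{\mathcal C}F$. The class contains GIRLS with diagonal Hessians and constrained Newton methods for separable smoothings of $F$, with arbitrary line searches, momentum and random perturbations. Our main result is that for $F=\|\cdot\|_1$ the best randomized scheme needs

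$$\min\{(n/\epsilon)^{1/3},\sqrt n\} \tag{4}$$

steps in the worst case, up to a power of $\log(n/\epsilon)$.

Upper bounds have been studied extensively. Beck (2015) gives non-asymptotic rates for the classical iteration. Path following needs about $\sqrt n\log(n/\epsilon)$ steps (Renegar 1988; for a proximal version see Tran-Dinh, Kyrillidis & Cevher 2014). For affine subspaces and fixed accuracy the exponent $1/3$ goes back to Christiano et al. (2011) and Chin et al. (2013). Ene & Vladu (2019) obtain $n^{1/3}\epsilon^{-2/3}+\epsilon^{-2}$ steps up to logarithms. In linear models, randomized methods can replace $n$ by the number of parameters in several bounds of this kind (Lee & Sidford 2019, Jambulapati, Liu & Sidford 2022). It is therefore important that a lower bound allow randomization.

The closest lower bounds concern other oracles. Nemirovski (1994) and Bubeck et al. (2019) treat parallel subgradient queries, Woodworth & Srebro (2016) Euclidean proximal steps, and Carmon et al. (2020) minimization over small Euclidean balls. Adil et al. (2024) treat zero-respecting algorithms with $\ell_p$ proximal steps, and they note that their result does not establish optimality for regression. In these models the algorithm cannot choose a new metric in every step, whereas (3) is a global minimization in a metric of its choice. We borrow Nemirovski's chain of hidden constraints with small offsets, and the idea of Bubeck et al. to protect such a chain by a wall. The new ingredients are a chain and a wall which withstand arbitrary diagonal weights, and an argument which tolerates occasional lucky guesses.

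Section 2 explains the mechanism in a simple case. In Section 3 we prove the lower bound (Theorems 1 and 2) and show that it is nearly sharp (Theorem 3). Section 4 treats other losses and states the limits of the result.

# 2 $L^1$ minimization with a chain of hidden pairs

This section is motivation and is not used in the proofs. Choose distinct indices $i_1,j_1,\dots,i_T,j_T$ at random and impose

$$a_t^\top x\ge T+\tfrac12,\qquad a_t=\mathbf 1-\sum_{s<t}e_{j_s}+\tfrac12(e_{i_t}-e_{j_t}),\qquad t=1,\dots,T.$$

The point $\sum_te_{i_t}$ is feasible and has $L^1$ norm $T$. A feasible point with $x_{i_T}=0$ has norm at least $T+1/2$. Thus relative accuracy of order $1/T$ requires information on the end of the chain.

Suppose that constraint $t$ is the last active one in a least squares step, with multiplier $\lambda$. It raises $x_{i_t}$ by $\lambda/(2w_{i_t})$ and lowers $x_{j_t}$ by $\lambda/(2w_{j_t})$. On these two coordinates, every later normal differs from $a_t$ by $-(e_{i_t}+e_{j_t})/2$. If $w_{i_t}\ge w_{j_t}$, the two displacements therefore help the later constraints at least as much as constraint $t$, and those constraints have no reason to become active. For an unknown pair this inequality has probability at least $1/2$, whatever the weights are. One expects each step to reveal only a few pairs.

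However, a scheme may also guess. A target with $T$ unit entries at random positions hits a hidden index with probability of order $T^2/n$, and a hit can expose much of the chain. This would limit the argument to $T\approx n^{1/3}$. To go further we add a wall which permits large entries on hidden coordinates only, and which opens these coordinates in their order along the chain.

# 3 The number of least squares steps

## 3.1 Main theorem and construction of the constraint set

**Theorem 1.** (Lower bound for randomized schemes).

*There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le1$ and $F=\|\cdot\|_1$. For every reweighting scheme with at most*

$$c_0\min\left\{\Big(\frac{n}{\epsilon\sqrt{\log n}}\Big)^{1/3},\ \Big(\frac n{\log n}\Big)^{1/2}\right\}$$

*steps there is a compact convex set $\mathcal C\subset\mathbb R^n$ on which the scheme returns an $\epsilon$-solution with probability at most $1/10$.*

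We write $\ell=\log n$, and $\|x\|_S$ is the Euclidean norm of $(x_j)_{j\in S}$. The letter $C$ denotes absolute constants which may change from line to line. One further absolute constant $A$ is chosen last and sufficiently large; no $C$ in Sections 3.1–3.3 depends on it.

Fix $\kappa\in\{0,1\}$, an integer $T$ and a number $\Gamma$ such that

$$T\ge A,\qquad \Gamma\ge\sqrt\ell,\qquad A^2T^2\Gamma\sqrt\ell\le n,\qquad A\Gamma^2T\le n, \tag{5}$$

where $n\ge3$. Put

$$p=\frac{10^4\Gamma^2}{n},\quad d=\frac1{8\Gamma},\quad \eta=\frac{\Gamma}{4T},\quad \sigma=\frac1{AT\sqrt\ell},\quad r=\sigma\sqrt n,\quad \pi=\frac{r^2}{2T}.$$

Then

$$pT\le 10^4/A,\qquad r\sqrt p=100\,\Gamma\sigma,\qquad \eta=A\sqrt\ell\,\Gamma\sigma/4,\qquad \pi\ge A\Gamma\sigma/2. \tag{6}$$

**The levels.** Let $U_0=\{1,\dots,n\}$. At level $t=1,\dots,T$, draw $i_t$ uniformly from $U_{t-1}$. Put each other element of $U_{t-1}$ into a set $B_t$, independently with probability $p$. The remaining elements form $U_t$. If $|U_t|<n/2$, the construction is *aborted*. The expected total number of removed indices is at most $2pnT$, so abortion has probability at most $C/A$.

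**The chain.** Define

$$h_t=(1-p)\mathbf 1_{B_t}-p\mathbf 1_{U_t},\qquad v_t=\kappa\mathbf 1-\sum_{s\le t}h_s,$$

$$a_t=\tfrac12(v_{t-1}+v_t)+\Gamma e_{i_t},\qquad \beta_t=\kappa T+\Gamma-\eta t.$$

**The wall.** Let $\mathcal K_t$ be the cone of all $(\theta,\xi)\in\mathbb R^t\times\mathbb R^n$ with $\theta_1\ge\dots\ge\theta_t\ge0$, with $\xi=0$ on $U_t$, and with

$$0\le\xi_{i_s}\le\theta_s,\qquad -d\theta_s\le\xi_j\le0\quad(j\in B_s)$$

for $s\le t$. Set

$$\Psi_t(x)=\min_{(\theta,\xi)\in\mathcal K_t}\Big(\|x-\xi\|^2+\pi\sum_{s\le t}\theta_s\Big),$$

$$\mathcal C_t=\{x:\ \Psi_t(x)\le r^2,\ \ a_s^\top x\ge\beta_s\text{ for all }s\le t\}.$$

The set $\mathcal C_t$ is compact and convex, and it depends only on the first $t$ levels. The hard set is $\mathcal C_T$.

All constraints of $\mathcal C_t$ hold strictly at the point

$$\sum_{s\le t}e_{i_s}+(T-t)|U_t|^{-1}\mathbf 1_{U_t}.$$

Indeed, this point is nonnegative with coordinate sum $T$, and $h_1,\dots,h_t$ are nonpositive on its support. Hence $a_s^\top x\ge\kappa T+\Gamma$ for $s\le t$. Moreover $\Psi_t(x)\le\pi T+2T^2/n<r^2$, because $r\sqrt n\ge AT$. Thus least squares problems on $\mathcal C_t$ have Lagrange multipliers, and

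$$x^\circ:=\sum_{t\le T}e_{i_t}\in\mathcal C_T. \tag{7}$$

Theorem 1 is a consequence of the following result.

**Theorem 2.** (Location of the answers).

*Assume (5). For every reweighting scheme with fewer than $T/40$ steps there is a non-aborted outcome of the construction for which the following holds with probability at least $9/10$ over the seed. All answers on $\mathcal C_T$, and also the output if it belongs to $\mathcal C_T$, lie in*

$$\mathcal H:=\{x:\ v_T^\top x\ge\kappa T+\Gamma/2\}.$$

*Proof of Theorem 1.* Let $T$ be the integer part of $c_1$ times the minimum in Theorem 1, and take $\kappa=1$ and $\Gamma=\max\{8\epsilon T,\sqrt\ell\}$. Then (5) holds if $c_1$ is small and $n$ is large. All entries of $v_T$ lie in $[0,1+pT]$, and $pT\le\Gamma/(8T)$ by (5). Hence every $x\in\mathcal H$ satisfies

$$\sum_jx_j^+\ \ge\ T\,\frac{1+\Gamma/(2T)}{1+\Gamma/(8T)}\ \ge\ T\,\frac{1+4\epsilon}{1+\epsilon}\ >\ (1+\epsilon)T. \tag{8}$$

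Since $\|x^\circ\|_1=T$, no point of $\mathcal H$ is an $\epsilon$-solution. Apply Theorem 2, with $c_0=c_1/100$. $\square$

## 3.2 Analysis of a single step

We begin with the optimality conditions for the wall. Write

$$g_s(\nu)=\nu_{i_s}^++d\sum_{j\in B_s}\nu_j^-.$$

**Lemma 1.** *Let $(\theta,\xi)$ attain $\Psi_t(x)$ and let $\nu=x-\xi$.*

*(a) $\Psi_t$ is convex and differentiable with $\nabla\Psi_t(x)=2\nu$.*

*(b) If $g_t(\nu)<\pi/2$, then $\theta_t=0$.*

*(c) If $\sum_{s=t+1}^mg_s(x)\le(m-t)\pi/2$ for $t<m\le T$, then $\Psi_T$ and $\Psi_t$ have the same value and gradient at $x$.*

*Proof.* Part (a) is the usual formula for a Moreau envelope (Rockafellar 1970, Theorem 31.5).

For (b), suppose that $\theta_t>0$. Multiply $\theta_t$ and the entries of $\xi$ on $B_t\cup\{i_t\}$ by $1-s$. This is feasible for $0\le s\le1$, and the objective has derivative at most $\theta_t(2g_t(\nu)-\pi)<0$ at $s=0$, a contradiction.

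For (c), note that the largest value of $\nu^\top\xi'$ over $(\theta',\xi')\in\mathcal K_t$ with given $\theta'$ is $\sum_s\theta_s'g_s(\nu)$. Also, $\theta'$ is a nonnegative combination of vectors $(1,\dots,1,0,\dots,0)$. A pair in the cone $\mathcal K_t$ is therefore optimal if and only if

$$2\nu^\top\xi=\pi\sum_s\theta_s\qquad\text{and}\qquad 2\sum_{s\le m}g_s(\nu)\le\pi m\quad(m\le t).$$

Since $\nu=x$ on $U_t$, the assumption extends the inequalities to all $m\le T$. So the same pair, with $\theta$ extended by zeros, attains $\Psi_T(x)$. $\square$

For the next two lemmas, fix the first $t-1$ levels, without abortion, and fix $(w,b)$. Probabilities refer to level $t$. On unused coordinates the answer will have the form

$$z_j(\alpha,\mu)=\frac{w_jb_j+\alpha}{w_j+\mu}\qquad(j\in U_{t-1}),$$

with multipliers $\alpha\in\mathbb R$ and $\mu\ge0$. These depend on level $t$, so we need bounds which are uniform in them.

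**Lemma 2.** *There are numbers $\bar z_j\ge0$, not depending on level $t$, with $\sum_{j\in U_{t-1}}\bar z_j\le12n\sigma$ and the following property. With probability at least $0.995$, every $z=z(\alpha,\mu)$ with $\|z\|_{U_t}\le r$ satisfies*

$$|z_j|\le\bar z_j\quad(j\in U_{t-1}),\qquad |h_t^\top z|\le C\sqrt\ell\,\Gamma\sigma .$$

*Proof.* Number the elements of $U=U_{t-1}$ as $1,2,\dots$ by increasing weight. The function $\mu\mapsto\min_\alpha\|z(\alpha,\mu)\|_U$ is continuous and tends to zero as $\mu\to\infty$. Let $\mu_0\ge0$ be the first point where it is at most $2r$, and let $z^0=z(\alpha_0,\mu_0)$ attain the minimum. If $\mu_0>0$, this minimum equals $2r$. Put $\bar z_j=|z^0_j|+5r/\sqrt j$. The sum of these numbers is at most $12r\sqrt n=12n\sigma$.

Let $L=B_t\cup\{i_t\}$. Since $1/|U|\le p$, a given set of $k$ indices lies in $L$ with probability at most $(1+k)p^k\le(2p)^k$. We claim that, with probability at least $1-C\sqrt p$,

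$$\|f\|_U^2\le2\|f\|_{U_t}^2 \tag{9}$$

holds for all $f=z(\alpha,\mu_0)$, $\alpha\in\mathbb R$, and for all nonnegative nonincreasing $f$.

The first family lies in a space of dimension at most two. If $Q$ is the orthogonal projector onto this space, then $f_j^2\le Q_{jj}\|f\|_U^2$. By Markov's inequality, $\sum_{j\in L}Q_{jj}\le1/2$ except with probability $8p$. For the second family, summation by parts gives (9) as soon as $|L\cap\{1,\dots,j\}|\le j/2$ for all $j$. This fails with probability at most $\sum_{j\ge1}2^j(2p)^{j/2}\le C\sqrt p$. The claim follows.

Assume (9), and let $\|z(\alpha,\mu)\|_{U_t}\le r$. If $\mu<\mu_0$, then $|z_j(\alpha,\mu_0)|\le|z_j(\alpha,\mu)|$ for all $j$. This gives $\|z(\alpha,\mu_0)\|_U\le\sqrt2\,r$, whereas the minimum over $\alpha$ is $2r$. Hence $\mu\ge\mu_0$, and

$$z_j(\alpha,\mu)=m_jz^0_j\pm f_j,\qquad m_j=\frac{w_j+\mu_0}{w_j+\mu},\qquad f_j=\frac{|\alpha-\alpha_0|}{w_j+\mu},$$

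with a sign not depending on $j$. The $m_j$ are nondecreasing and lie in $[0,1]$. The $f_j$ are nonincreasing, and $\|f\|_{U_t}\le3r$. By (9), $\|f\|_U\le5r$. Thus $f_j\le5r/\sqrt j$, which proves $|z_j|\le\bar z_j$.

Given $i_t$, the entries of $h_t$ are independent and centered with variance at most $p$. Let $M$ be the largest absolute partial sum of the numbers $h_{t,j}z_j^0$. Let $M_k$ be the largest absolute partial sum of the $h_{t,j}$ within the block $2^k\le j<2^{k+1}$. Doob's inequality gives

$$\mathbb EM^2\le16pr^2,\qquad \mathbb E\sum_k2^{-k}M_k^2\le Cp\ell.$$

Summation by parts and $\sum_k2^kf_{2^k}^2\le2\|f\|_U^2$ yield

$$|h_t^\top z|\le2M+\sum_kf_{2^k}M_k\le2M+8r\Big(\sum_k2^{-k}M_k^2\Big)^{1/2}.$$

The right side does not depend on $(\alpha,\mu)$, and it is at most $Cr\sqrt{p\ell}$ with probability $0.999$. Now use (6). $\square$

**Definition 1.** The point $x=\Pi_{\mathcal C_t}(w,b)$ is *settled* if $v_t^\top x\ge\beta_t-\eta/2$.

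**Lemma 3.** *With probability at least $1/10$, either level $t$ is aborted or $\Pi_{\mathcal C_t}(w,b)$ is settled.*

*Proof.* Let $\bar\sigma=48\sigma$. At least $n/4$ indices in $U_{t-1}$ have $\bar z_j\le\bar\sigma$. Split them by weight into a lighter and a heavier part, each of size at least $n/9$. With probability at least $1/9$, the index $i=i_t$ falls into the heavier part.

Let $J$ be the intersection of $B_t$ with the lighter part. Given such an $i$, its size is binomial with mean at least $1111\,\Gamma^2$. By Chebyshev's and Markov's inequalities, each of the bounds

$$|J|\ge32\Gamma^2,\qquad \sum_{j\in B_t}(\bar z_j+4\bar\sigma)\le C\Gamma^2\sigma \tag{10}$$

fails with conditional probability at most $0.001$. So with probability at least $1/9-0.007>1/10$, the index $i$ is in the heavier part, (10) holds, and the event of Lemma 2 occurs. We show that $x=\Pi_{\mathcal C_t}(w,b)$ is then settled, unless the level is aborted.

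Let $\theta,\xi,\nu$ be as in Lemma 1. There are multipliers $\mu,\lambda_s\ge0$ such that

$$w_j(x_j-b_j)+\mu\nu_j=\sum_{s\le t}\lambda_sa_{s,j}\quad\text{for all }j. \tag{11}$$

Put $\lambda=\lambda_t$ and $\Gamma'=\Gamma-p/2$. The right side of (11) equals a constant $\alpha$ on $U_t$, equals $\alpha-\lambda/2$ on $B_t$, and equals $\alpha+\lambda\Gamma'$ at $i$. Write $c_j=1/(w_j+\mu)$, $y_j=w_jb_j+\alpha$ and $z_j=c_jy_j$. On $U_t$ we have $z=x=\nu$, so $\|z\|_{U_t}\le r$ and Lemma 2 applies. Furthermore,

$$x_i=z_i+c_i(\lambda\Gamma'+\mu\xi_i),\qquad x_j=z_j-c_j(\lambda/2+\mu|\xi_j|)\quad(j\in B_t). \tag{12}$$

Each $\xi_j$ is the point nearest to $x_j$ in its admissible interval. Solving (11) coordinatewise therefore gives

$$\xi_i=\min\Big\{\theta_t,\frac{(y_i+\lambda\Gamma')^+}{w_i}\Big\},\qquad |\xi_j|=\min\Big\{d\theta_t,\frac{(\lambda/2-y_j)^+}{w_j}\Big\}\quad(j\in B_t). \tag{13}$$

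For $j\in J$ we have $w_j\le w_i$, $c_j\ge c_i$ and $|z_i|,|z_j|\le\bar\sigma$. We claim that

$$z_j-x_j\ge d\,(x_i-2\bar\sigma)^+\qquad(j\in J). \tag{14}$$

*Case 1: $\lambda c_i\ge4\bar\sigma$.* Then $|y_i|,|y_j|\le\lambda/4$. By (13), $\xi_i\le\min\{\theta_t,2\Gamma\lambda/w_i\}$ and $|\xi_j|\ge\min\{d\theta_t,\lambda/(4w_i)\}$. Hence $|\xi_j|\ge d\xi_i$, and (14) follows from (12).

*Case 2: $\lambda c_i<4\bar\sigma$.* It suffices to prove

$$\mu c_i\xi_i\le\bar\sigma+\lambda\Gamma c_i, \tag{15}$$

because (12) then gives $d(x_i-2\bar\sigma)\le\lambda c_i/4\le z_j-x_j$. If $\mu\le w_i$, then (15) follows from (13). If $\mu>w_i$, then $c_j\le2c_i$ for every $j$. Subtracting $\xi$ in (12), we obtain

$$\nu_i\le z_i+\lambda\Gamma c_i\le5\Gamma\bar\sigma,\qquad \nu_j\ge z_j-\lambda c_j/2\ge-\bar z_j-4\bar\sigma\quad(j\in B_t).$$

By (10) and (6), $g_t(\nu)\le C\Gamma\sigma<\pi/2$. Lemma 1(b) gives $\theta_t=0$, so $\xi_i=0$ and (15) holds again.

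This proves (14). Since $x_j\le z_j$ on all of $B_t$, and $(1-p)|J|d/2\ge\Gamma$, it follows that

$$(a_t-v_t)^\top x=\tfrac12h_t^\top z-\tfrac{1-p}2\sum_{j\in B_t}(z_j-x_j)+\Gamma x_i\le\tfrac12h_t^\top z+2\Gamma\bar\sigma\le C\sqrt\ell\,\Gamma\sigma\le\eta/2 .$$

Together with $a_t^\top x\ge\beta_t$, this shows that $x$ is settled. $\square$

## 3.3 Analysis of many steps

A settled point is usually the correct answer for $\mathcal C_T$ as well. Let $x=\Pi_{\mathcal C_t}(w,b)$ be determined by the first $t$ levels. For $m>t$ put

$$X_m=\big(h_m^\top x/\Gamma,\ \ h_m^\top|x|/\Gamma,\ \ |x_{i_m}|\big)\in\mathbb R^3,$$

where $|x|$ is taken coordinatewise. Set $X_m=0$ if the construction was aborted before level $m$. Let $u=\sigma\sqrt{A\ell}$, and let $\tau$ be the smallest $k\in\{1,\dots,T-t\}$ with

$$\|X_{t+1}+\dots+X_{t+k}\|_\infty>ku.$$

We then say that $x$ is *rejected* at level $t+\tau$. If there is no such $k$, put $\tau=0$.

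**Lemma 4.** *(a) $\mathbb E\tau\le C/A$.*

*(b) If the construction is not aborted, $x$ is settled and $\tau=0$, then $x=\Pi_{\mathcal C_T}(w,b)$ and $x\in\mathcal H$.*

*Proof.* (a) We have $\|x\|_{U_t}\le r$. Given the earlier levels, $X_m$ therefore has second moment at most $2pr^2/\Gamma^2+2r^2/n\le C\sigma^2$. Its first two components have conditional mean zero, and the third has conditional mean at most $\sqrt2\,\sigma\le u/2$.

Let $M_k$ be the sum of the first $k$ conditionally centered vectors. Then

$$\|M_k\|^2/k-C\sigma^2\sum_{j\le k}1/j,$$

with value zero at $k=0$, is a supermartingale. At rejection $\|M_\tau\|\ge\tau u/2$. Stopping at rejection or at level $T$ gives $u^2\,\mathbb E\tau/4\le C\sigma^2\ell$, which is (a).

(b) By (6), $\Gamma u\le\eta/4$. Hence $v_m^\top x\ge\beta_t-\eta/2-(m-t)\eta/4$ for $m\ge t$. For $m=T$ this gives $x\in\mathcal H$. For $m>t$ we also have $\Gamma|x_{i_m}|\le(m-t)\eta/4$, so

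$$a_m^\top x\ge\beta_t-\eta/2-(m-t)\eta/2\ge\beta_m .$$

Next, $\sum_{j\in B_s}|x_j|\le h_s^\top|x|+pn\sigma$ for $s>t$. Using $\sqrt\ell\le\Gamma$ and (6), we find

$$\frac1{m-t}\sum_{s=t+1}^mg_s(x)\le2u+dpn\sigma\le(2\sqrt A+1250)\Gamma\sigma\le\pi/2 .$$

By Lemma 1(c), $x\in\mathcal C_T$, and the Kuhn–Tucker conditions for $\mathcal C_t$ are also Kuhn–Tucker conditions for $\mathcal C_T$, with zero multipliers for the additional constraints. $\square$

Rejections are too frequent to be excluded by a union bound over all steps. Conditioning on their absence would change the law of the later levels. We avoid both difficulties by running the scheme on tentative answers and rewinding it when one of them is rejected. The device resembles the backtracking used in interactive coding (Schulman 1996).

*Proof of Theorem 2.* First let the scheme be deterministic, with $N<T/40$ steps. Extend it arbitrarily to answer sequences which come from no convex set. After its $N$ steps, let it ask $(\mathbf 1,\hat x)$ forever.

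We draw the levels in order and maintain a list of tentative answers, initially empty. For $t=1,\dots,T$, unless the construction is aborted, proceed as follows.

1. Feed the current list to the scheme and obtain its next query $(w,b)$.
2. Draw level $t$ and compute $x^{(t)}=\Pi_{\mathcal C_t}(w,b)$. If it is settled, append it to the list.
3. If members of the list are rejected at level $t$, delete the earliest of them and all its successors.

The query in item 1 depends only on the first $t-1$ levels. By Lemma 3, the number of levels which give a settled point, counting the aborted and all later levels as successes, is stochastically at least $\mathrm{Bin}(T,1/10)$. It is thus at least $T/20$, except with probability $36/T\le36/A$.

Let $\tau_t$ be the variable $\tau$ belonging to $x^{(t)}$, with $\tau_t=0$ if that point is not defined. A rejection of $x^{(t)}$ deletes at most $\tau_t+1\le2\tau_t$ points. By Lemma 4(a), the expected total number of deleted points is at most $CT/A$. Hence at most $T/40$ points are deleted, except with probability $C/A$.

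With probability at least $1-C/A\ge9/10$, the construction is therefore not aborted and the final list has more than $N$ members. Each member was computed for the query generated by its predecessors in the final list. By Lemma 4(b) it is the true answer on $\mathcal C_T$ and lies in $\mathcal H$. By induction, the list is the true sequence of answers. If $\hat x\in\mathcal C_T$, then member $N+1$ equals $\hat x$, so $\hat x\in\mathcal H$.

For a randomized scheme this holds for every seed. Averaging over the seed and exchanging the two averages yields one outcome of the construction with the asserted property. $\square$

## 3.4 A matching algorithm and its number of iterations

The next result shows that Theorem 1 cannot be improved by more than logarithms. Its proof combines constrained Newton steps for self-concordant functions (cf. Tran-Dinh, Kyrillidis & Cevher 2014) with the Bregman gradient method (Bauschke, Bolte & Teboulle 2017). The case of small $\epsilon$ is standard path following.

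**Theorem 3.** (Upper bound on all closed convex sets).

*For $F=\|\cdot\|_1$ and $0<\epsilon\le1$ there is a deterministic reweighting scheme which finds an $\epsilon$-solution on every nonempty closed convex set in at most*

$$C\min\{(n/\epsilon)^{1/3},\sqrt n\}\log^2(2n/\epsilon)$$

*steps.*

Let $\psi(z)=|z|-\log(1+|z|)$, so that $|\psi'|\le1$ and $\psi''(z)=(1+|z|)^{-2}$.

**Lemma 5.** *Let $P(x)$ be an affine function plus $\sum_jG_j\psi((x_j+m_j)/K_j)$, where $G_j\ge G>0$ and $K_j>0$. Suppose that $P$ is bounded below on $\mathcal C$. From $x\in\mathcal C$ and $\tau\in(0,1/2]$ one can compute $x'\in\mathcal C$ with $P(x')\le P(x)$ and*

$$\nabla P(x')^\top(x'-z)\le\tau\max_j(G_j/K_j)\,\|x'-z\|_1\qquad(z\in\mathcal C),$$

*using at most $C\big((P(x)-P(x'))/G+\log(1/\tau)\big)$ steps.*

*Proof.* The Hessian $H$ of $P$ at $x$ is diagonal, with $H_j=G_j/(K_j+|x_j+m_j|)^2$. One call of (3) gives the minimizer $x+\Delta$ of the quadratic Taylor polynomial over $\mathcal C$. It satisfies

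$$(\nabla P(x)+H\Delta)^\top(x+\Delta-z)\le0\qquad(z\in\mathcal C). \tag{16}$$

Let $\lambda^2=\Delta^\top H\Delta/G$. Then $|\Delta_j|\le\lambda(K_j+|x_j+m_j|)$ and $\nabla P(x)^\top\Delta\le-G\lambda^2$. Move to $x+s\Delta$ with $s=\min\{1,1/(4\lambda)\}$. On this segment the Hessian is at most $16H/9$, so $P$ decreases by at least $sG\lambda^2/9$. This is at least $G/144$ when $\lambda>1/4$.

If $\lambda\le1/4$, the step is full. The error $e=\nabla P(x+\Delta)-\nabla P(x)-H\Delta$ satisfies

$$|e_j|\le H_j|\Delta_j|\,\lambda/(1-\lambda)\le2\lambda^2G_j/K_j,$$

and (16) becomes $\nabla P(x+\Delta)^\top(x+\Delta-z)\le e^\top(x+\Delta-z)$. Take for $z$ the next Newton point $x+\Delta+\Delta_+$. This gives $G\lambda_+^2\le-e^\top\Delta_+$, whence

$$\lambda_+\le\lambda^2(1+\lambda)/(1-\lambda)\le\lambda/2.$$

So $C\log(1/\tau)$ further steps suffice. $\square$

*Proof of Theorem 3.* Let $x^*$ be a minimizer and $F^*=\|x^*\|_1$. The point $m=\Pi_{\mathcal C}(\mathbf 1,0)$ satisfies $\|m\|_1\le\sqrt nF^*$. We may assume that $m\ne0$.

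*Case 1: $\epsilon\ge2/\sqrt n$.* We maintain $m\in\mathcal C$, a number $\gamma$ and widths $\omega_j$ such that

$$\omega_j\ge\max\Big\{|m_j|,\frac{\gamma}{16n}\Big\},\qquad R:=\sum_j\omega_j\le F^*+\gamma,\qquad \sum_j\frac{|x_j^*|}{\omega_j}\le24n. \tag{17}$$

Initially $\omega_j=|m_j|+\|m\|_1/n$ and $\gamma=2\|m\|_1$. Once $\gamma\le\epsilon R/2$, the point $m$ is an $\epsilon$-solution. Until then, $S:=(nR/\gamma)^{1/3}$ satisfies $1/16\le R/\gamma\le S\le\sqrt n$ and $S\le(2n/\epsilon)^{1/3}$. It suffices to restore (17) with $3\gamma/4$ in place of $\gamma$ in $CS\log(2n)$ steps, since $C\log(2n/\epsilon)$ such phases are enough.

Let $\phi_\omega(z)=(z^2+\omega^2)/(2\omega)$ for $|z|\le\omega$, and $\phi_\omega(z)=|z|$ otherwise. Put $\delta=\gamma/(8n)$ and

$$u_j(x)=\delta+\phi_{\omega_j}(x_j+m_j),\qquad f(x)=\sum_j\big(u_j(x)-\delta\log(u_j(x)/\delta)\big).$$

Further put $G=\gamma/S\ge\delta$, $K_j=\max\{\omega_j,\sqrt{G\omega_j}\}$, $G_j=8K_j^2/\omega_j$ and

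$$\Phi(x)=\sum_jG_j\psi((x_j+m_j)/K_j).$$

The function $\Phi-f$ is convex. To see this, let $z=x_j+m_j$. For $|z|\le K_j$ the $j$th second derivative of $f$ is at most $3/(2\omega_j)$, while that of $\Phi$ is at least $2/\omega_j$. For $|z|>K_j$ the respective bounds are $\delta/z^2$ and $2G/z^2$.

Write $D(x,y)=\Phi(x)-\Phi(y)-\nabla\Phi(y)^\top(x-y)$. Starting from $x^0=m$, obtain $x^{k+1}$ from $x^k$ by applying Lemma 5 to

$$P_k(x)=\nabla f(x^k)^\top(x-x^k)+D(x,x^k)\ \ge\ f(x)-f(x^k).$$

Then $0\le-P_k(x^{k+1})\le f(x^k)-f(x^{k+1})$.

For $x\in\mathcal C$, the sum $V=\sum_ju_j(x)$ is at least $n\delta+2F^*$, and Jensen's inequality gives $f(x)\ge V-n\delta\log(V/(n\delta))\ge V/2$. Also $f(m)\le n\delta+2R\le4R$. Hence all iterates have $V\le8R$ and $\|x^k\|_1\le9R$, and

$$f(m)-f(x^k)\le2\gamma+\tfrac\gamma8\log(64R/\gamma)\le C\min\{R,\gamma\log(2n)\}. \tag{18}$$

By Cauchy–Schwarz and (17),

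$$D(x^*,m)\le16\sum_j\big(1+\sqrt{G/\omega_j}\big)(|x_j^*|+\omega_j)\le C(R+\sqrt{GnR})\le C\gamma S .$$

Now sum the identity

$$\nabla f(x^k)^\top(x^k-x^*)=\nabla P_k(x^{k+1})^\top(x^{k+1}-x^*)-P_k(x^{k+1})+D(x^*,x^k)-D(x^*,x^{k+1}).$$

Since $G_j/K_j\le C\sqrt n$ and $R\le\gamma\sqrt n$, the choice $\tau=1/(Cn)$ makes the first term on the right at most $\gamma/8$. After $\lceil CS\rceil$ iterations, the average of the left side is therefore at most $\gamma/4$. By (18) and Lemma 5, these iterations take $CS\log(2n)$ steps in total.

On the other hand, $u_j$ is convex and $u_j(x^*)\le\delta+\omega_j+|x_j^*|$. Hence

$$\nabla f(x)^\top(x-x^*)\ge\sum_j\Big(1-\frac\delta{u_j(x)}\Big)\big(u_j(x)-u_j(x^*)\big)\ge\sum_ju_j(x)-2n\delta-R-F^*+\delta\sum_j\frac{|x_j^*|}{u_j(x)} .$$

Let $m'$ and $\omega_j'$ be the averages of $(m+x^k)/2$ and $u_j(x^k)/2$. Then $m'\in\mathcal C$ and $\omega_j'\ge\max\{|m_j'|,\delta/2\}$, so $R':=\sum_j\omega'_j\ge F^*$. Averaging and Jensen's inequality give

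$$2R'+\frac\delta2\sum_j\frac{|x_j^*|}{\omega_j'}\le R+F^*+\frac\gamma2\le2F^*+\frac{3\gamma}2 .$$

This yields (17) for $(m',\omega',3\gamma/4)$.

*Case 2: $\epsilon<2/\sqrt n$.* Let $F_\delta(x)=\delta\sum_j\psi(x_j/\delta)$ and $V(\delta)=\min_{\mathcal C}F_\delta$. We maintain $F_\delta(x)-V(\delta)\le\delta$, starting with $x=m$ and $\delta=\|m\|_1$.

The function $F_\delta(x)$ is jointly convex in $(x,\delta)$, so $V$ is convex. Also $\partial_\delta^2F_\delta\le n/\delta$. Compare the second differences of $F_\delta(x)$ and $V(\delta)$ with increment $\delta/(2\sqrt n)$. For $\delta'=\delta-\delta/(2\sqrt n)$ this gives

$$F_{\delta'}(x)-V(\delta')\le2\big(F_\delta(x)-V(\delta)\big)+\delta^2/(4\delta')\le5\delta'.$$

Since $\psi(z)\ge|z|/2-1$, all points with this accuracy have $L^1$ norm at most $2F^*+12n\delta'$. Lemma 5 with $G_j=K_j=\delta'$ and $\tau=\delta'/(4\|m\|_1+24n\delta')$ therefore restores the invariant.

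After $C\sqrt n\log(2n/\epsilon)$ stages, each of $C\log(2n/\epsilon)$ steps, we have $n\delta\le\epsilon^2F^*/36$. From $\log(1+z)\le\sqrt z$ we get $\|x\|_1\le F^*+\delta+\sqrt{n\delta\|x\|_1}$, so $x$ is an $\epsilon$-solution. $\square$

Theorems 1 and 3 together prove (4).

# 4 Consequences for different types of regression problems

**Quantile regression.** For the loss (2) we have $F(x^\circ)=T$ and $F(x)\ge\sum_jx_j^+$. By (8), Theorem 1 holds for every quantile level, with the same constants.

**$L^q$ regression.** The choice $\kappa=0$ gives the following result.

**Theorem 4.** (Lower bound for $L^q$ norms).

*Let $1<q<2$. There is $c_q>0$ such that, for all sufficiently large $n$, every reweighting scheme with at most $c_qn^{(2-q)/(2+q)}$ steps fails on some compact convex set $\mathcal C$, with probability at least $9/10$, to return a point of $\mathcal C$ with $\|\hat x\|_q\le2\min_{\mathcal C}\|x\|_q$.*

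*Proof.* Take $\kappa=0$, $T=\lfloor cn^{(2-q)/(2+q)}\rfloor$ and $\Gamma=\sqrt{n/(AT)}$. The exponent lies strictly between $0$ and $1/3$, so (5) holds for large $n$. Since $\|v_T\|_\infty\le1$, Hölder's inequality gives $\|x\|_q\ge\Gamma n^{1/q-1}/2$ on $\mathcal H$. By (7), the minimum is at most $T^{1/q}$. The ratio of these two numbers is

$$n^{1/q-1/2}\,T^{-1/q-1/2}/(2\sqrt A),$$

which exceeds $2$ for small $c$. Apply Theorem 2. $\square$

The same exponent appears in the upper bound of Adil, Kyng, Peng & Sachdeva (2019) for linear $L^q$ regression. We do not prove a matching upper bound on general convex sets.

**Estimating the minimum.** In Theorem 1 the difficulty does not come from the requirement to return a feasible point. Any answer for $\mathcal C_T$ which lies in $\mathcal H$ is also the answer for $\mathcal C_T\cap\mathcal H$. With probability at least $9/10$ the scheme therefore receives identical answers on these two sets, although by (8) their minima differ by a factor greater than $1+\epsilon$.

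**Linear and isotonic regression.** Our bounds concern the worst convex set, accessed through (3) alone. They do not rule out faster methods which use the structure of a known set, such as the isotonic cone. Lemma 3 uses the diagonal form of the weights, so quadratic subproblems with arbitrary Hessians are not covered. Finally, the construction relies on inactive inequalities and on the wall. Whether (4) is also the randomized complexity on affine subspaces is not decided here.
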